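# Fréchet Mondrian Forests Can Converge More Slowly Than a Single Tree: Exact Exponents and a Safeguard

Claude

*Autonomous unpublished manuscript*

***Abstract*—For Euclidean responses, averaging regression trees cannot increase their mean squared error. Qiu, Yao and Yu raised the corresponding question for responses in a metric space. They showed that Fréchet Mondrian forests, which average the objectives of their trees, can improve on one tree when the conditional density is smoother than Lipschitz. We prove that at lower smoothness the order can be reversed. For any $0<\beta<\gamma\le1$, we construct a fixed distribution with $p$ uniform covariates, responses in a space of phylogenetic trees, a β-Hölder conditional density and a γ-Hölder regression function. On it, one tuned tree has risk $O(n^{-2\gamma/(p+2\gamma)})$. Every Fréchet Mondrian forest with two or more trees, however tuned, has risk at least $n^{-(\beta+\gamma)/(p+\beta+\gamma)}$ up to a logarithmic factor. Under second-moment conditions, no Hadamard space permits a worse exponent for this density smoothness and tree bias. Among Hadamard spaces, Jensen's inequality for averaged objectives holds exactly in the closed convex subsets of Hilbert spaces. Finally, a check on unlabeled test points gives an ensemble whose risk is at most $2^{p+7}$ times that of one tree in every separable metric space. In Hadamard spaces, with enough trees and test points, it keeps the known whole-cube rate of the forest under higher-order smoothness.**

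***Index Terms*—Ensemble learning, Fréchet regression, Hadamard space, Jensen's inequality, Mondrian forest, phylogenetic tree space.**

## I. Introduction

Fréchet regression [1] predicts a random object by minimizing its conditional expected squared distance. A forest can be built for this task in two ways. One may take the Fréchet mean of the tree predictions [2]. One may instead add the objectives of the trees and minimize once [3], in the tradition of quantile and generalized random forests [4], [5]. For real responses and nonempty leaves the two agree, and Jensen's inequality shows that the forest is at least as accurate as a random one of its trees. This guarantee needs no model, and it is the usual reason for growing as many trees as one can afford.

Qiu, Yao and Yu [6] pointed out that this argument is unavailable in metric spaces and posed the comparison of forests with trees as an open question. They studied objective averaging over Mondrian partitions. For a β-Hölder conditional density with $\beta\le1$, they obtained the same upper bound for every number of trees. For smoother densities, they extended the bias reduction of Euclidean forests [7], [8] and gave four examples in which one tree is provably slower. Each example lies in a convex subset of a Hilbert space. Whether the ensemble can do harm was left undecided.

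Other work does not settle this. The finite-sample bounds of Schötz [9], [10], the latter free of entropy conditions, do not compare a forest with its own trees. Ensembles can hurt under nonconvex losses [11], [12], but in a Hadamard space the loss and all tree objectives are strongly convex. The minimizer of a sum of quadratics can lie outside the convex hull of the separate minimizers [13]. That observation is our starting point, although with bounded Hessians it costs only a constant factor.

This paper answers two questions.

(1) *Can a Fréchet forest be worse than one tree, and by how much?* It can lose a power of $n$, already with two trees and under all assumptions of [6, Theorem 2]. The example is a single distribution on the Billera–Holmes–Vogtmann (BHV) space [14]. We find the worst possible exponent over Hadamard spaces in terms of the density smoothness and the bias of one tree. We also identify the Hadamard spaces in which Jensen's inequality survives.

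(2) *Can the loss be prevented without giving up the gain?* It can, up to a factor depending only on $p$. It suffices to check that the forest is not much farther from its trees than they are from each other.

Section II defines the estimators. Section III gives the general comparison, and Section IV shows that its exponent is attained. Section V presents the safeguard, and Section VI discusses limitations. Proofs are in the Appendices.

*Notation:* Positive constants $c,c'$ may vary between lines. They never depend on the sample sizes, the lifetime or the number of trees. We write $W_1$ for the 1-Wasserstein distance, $x_{(1)}$ for the first coordinate of $x$, and $|I|$ for the length of an interval.

## II. Motivation and Method

### A. Fréchet regression

Let $(\Omega,d)$ be a separable metric space. For a law $P$ with finite second moment, put $F_P(\omega)=\int d^2(y,\omega)P(\mathrm dy)$ and let $b(P)$ be its minimizer. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in[0,1]^p\times\Omega$. The law of $X$ is ν, the conditional law of $Y$ is $P_x$, and the target is $m_\oplus(x)=b(P_x)$.

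A Hadamard space is a complete geodesic space of global nonpositive curvature. There $F_P$ is convex along geodesics, $b(P)$ exists uniquely, and the following hold [15]:

$$F_P(\omega)\ge F_P(b(P))+d^2(\omega,b(P)),\tag{1}$$

$$|F_P(\omega)-F_P(\omega')-F_{P'}(\omega)+F_{P'}(\omega')|\le2d(\omega,\omega')W_1(P,P'),\tag{2}$$

$$d(b(P),b(P'))\le W_1(P,P').\tag{3}$$

We also use [10, Theorem 3.1]. For independent $Y_i\sim P_i$ with independent copies $Y_i'$, and deterministic weights $w_i\ge0$ summing to one,

$$\mathbb E\,d^2\Big(b\big(\textstyle\sum_iw_i\delta_{Y_i}\big),b\big(\sum_iw_iP_i\big)\Big)\le\frac12\sum_iw_i^2\,\mathbb E\,d^2(Y_i,Y_i').\tag{4}$$

### B. Fréchet Mondrian tree

A Mondrian partition of $[0,1]^p$ with lifetime $\lambda>0$ is drawn independently of the data. It is the trivial partition with probability $e^{-p\lambda}$. By [8, Propositions 1 and 2], it has $(1+\lambda)^p$ leaves on average, and the leaf $L(x)$ containing $x$ is distributed as

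$$[0,1]^p\cap\prod_{l=1}^p\big[x_{(l)}-E_l^-/\lambda,\ x_{(l)}+E_l^+/\lambda\big],\tag{5}$$

where the $E_l^\pm$ are independent standard exponentials. The tree predicts the Fréchet mean of the responses in $L(x)$. If the leaf is empty, it returns an arbitrary point $\omega_0\in\Omega$, fixed throughout.

### C. Fréchet Mondrian forest

Take $M$ independent partitions. Let the leaf $L_t(x)$ contain $N_t(x)$ observations, and set $0/0=0$. The forest of [6] is

$$\hat m_M(x)=\operatorname*{argmin}_{\omega\in\Omega}\sum_{i=1}^n\alpha_i(x)d^2(Y_i,\omega),\qquad\alpha_i(x)=\frac1M\sum_{t=1}^M\frac{\mathbb 1\{X_i\in L_t(x)\}}{N_t(x)}.$$

It returns $\omega_0$ if all leaves are empty. The case $M=1$ is the single tree.

Let $P_L$ be the law of $Y$ given $X\in L$. The population version of the forest is $\bar m_M(x)=b(M^{-1}\sum_tP_{L_t(x)})$. For an independent $X\sim\nu$, the risk and the squared bias are

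$$R_M(\lambda)=\mathbb E\,d^2(\hat m_M(X),m_\oplus(X)),\qquad B_M(\lambda)=\mathbb E\,d^2(\bar m_M(X),m_\oplus(X)).$$

We abbreviate $r_n=(1+\lambda)^p/n$.

## III. Comparison Analysis

### A. Jensen's inequality

In a Hilbert space $b$ is affine, so $B_M\le B_1$. The first result shows that this argument extends to no curved Hadamard space.

**Theorem 1.** *A Hadamard space Ω satisfies*

$$d^2\big(b(\tfrac12P+\tfrac12P'),z\big)\le\tfrac12d^2(b(P),z)+\tfrac12d^2(b(P'),z)\tag{6}$$

*for all finitely supported laws $P,P'$ and all $z\in\Omega$ if and only if it is isometric to a closed convex subset of a Hilbert space.*

The obstruction is specific to averaging objectives. Applying (1) to the empirical law of the tree predictions shows that their Fréchet mean, the aggregate of [2], has risk at most $R_1$ in every Hadamard space.

### B. A square-root bound

To measure how far (6) can fail, we use two assumptions.

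(C1) Ω is a separable Hadamard space.

(C2) Each $P_x$ has a density $\rho_x$ with respect to a probability measure μ. For some $K<\infty$ and $\beta\in(0,1]$, and all $x,x'$,

$$F_\mu(\omega_0)\vee F_{P_x}(\omega_0)\le K^2,\qquad\|\rho_x\|_{L^2(\mu)}\le K,\qquad\|\rho_x-\rho_{x'}\|_{L^2(\mu)}\le K\|x-x'\|_2^\beta.$$

Theorem 2 of [6] assumes a variance inequality (B1), a local entropy bound (B2), a moment bound (B3), a square-integrable β-Hölder conditional density (B4), and a moment bound for the estimator (B5). Conditions (B3) and (B4) imply (C2).

**Theorem 2.** *Assume (C1) and (C2). For every ν, $M\ge1$ and $\lambda>0$,*

$$\big|R_M^{1/2}-B_M^{1/2}\big|\le c\,r_n^{1/2},\qquad B_M\le c\,\lambda^{-\beta}B_1^{1/2},\tag{7}$$

*where $c$ depends only on $p$ and $K$. In particular, if $B_1(\lambda)=O(\lambda^{-2\gamma})$ for some $\gamma>0$, then*

$$\inf_\lambda R_1=O\big(n^{-\frac{2\gamma}{p+2\gamma}}\big),\qquad\inf_\lambda\sup_MR_M=O\big(n^{-\frac{\beta+\gamma}{p+\beta+\gamma}}\big).$$

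Thus, if one tree behaves as though the smoothness were γ, the forest is guaranteed the smoothness $(\beta+\gamma)/2$.

**Remark 1.** *Let Ω be a Hadamard manifold with sectional curvature at least $-\kappa^2$, and let the responses lie in a closed convex set of diameter Δ. Hessian comparison, inserted in (13) below, gives $B_M\le\kappa\Delta\coth(\kappa\Delta)B_1$. The bias can then increase only by a constant factor.*

## IV. Slower Convergence of Fréchet Forests under Low-Order Smoothness

We now show that the loss allowed by Theorem 2 occurs in a standard response space. To keep the two kinds of tree apart, we call the responses phylogenies.

A *split* of a finite set of taxa is a bipartition with at least two taxa on each side. Two splits are *compatible* if a side of one is disjoint from a side of the other. Let $\mathcal T$ be the set of nonnegative vectors, indexed by splits, whose support is pairwise compatible. It is a finite union of Euclidean orthants, and with the path metric it is a Hadamard space [14]. The BHV space Ω is the product of $\mathcal T$ with a Euclidean orthant that records the lengths of the pendant edges.

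**Theorem 3.** *Let $p\ge1$ and $0<\beta<\gamma\le1$. Choose an integer $k\ge2$ with $(2k-1)\beta\ge\gamma$, and let Ω be the BHV space on $2k+2$ taxa. There is a distribution of $(X,Y)$, not depending on $n$, with $X$ uniform on $[0,1]^p$ and with the following properties.*

*(i) The response is bounded. Its conditional density is bounded and is β-Hölder in $x$, uniformly in $y$. The function $m_\oplus$ is γ-Hölder. Assumptions (C1), (C2) and (B1)–(B5) of [6] hold.*

*(ii) One tree satisfies $B_1(\lambda)\le c\lambda^{-2\gamma}$, and hence*

$$\inf_{\lambda>0}R_1(\lambda)\le c\,n^{-\frac{2\gamma}{p+2\gamma}}.$$

*(iii) For every $n\ge2$,*

$$\inf_{M\ge2}\ \inf_{\lambda>0}R_M(\lambda)\ge c'\,n^{-\frac{\beta+\gamma}{p+\beta+\gamma}}(\log n)^{-p-10}.$$

The single tree attains the Euclidean rate for a γ-Hölder function. Adding a second tree destroys this rate, and neither further trees nor retuning restores it. By Theorem 2, the exponent in (iii) is exact. The Fréchet mean of the tree predictions keeps the rate in (ii), so it too is polynomially better than objective averaging here.

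**Example 1.** *Take six taxa, $p=1$, $\beta=1/3$ and $\gamma=1$. One tree has risk $O(n^{-2/3})$, whereas the best forest with $M\ge2$ has risk $n^{-4/7+o(1)}$. With more taxa and β near zero, the forest exponent approaches $1/2$.*

The mechanism is as follows. The conditional law is driven by a triangle wave $\psi\ge0$. Write $\langle\cdot\rangle$ for the average under the weights of the estimator. One edge of the mean phylogeny is pressed against a surface across which the shortest path to one of the responses changes its combinatorial type. To leading order, the pressing force is proportional to

$$2\langle\psi\rangle^2-\langle\psi^2\rangle.$$

This is positive for the uniform law on any interval, so every single leaf holds the edge in place. A mixture of a short and a long interval can make it negative. The edge is then released and moves much farther than the error of either leaf. We repeat this construction at all dyadic scales.

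## V. A Safeguarded Forest

Let predictions be required at test points $X_1',\dots,X_{n'}'$, drawn independently from ν and independently of the forest. Write

$$d_*^2(g,g')=\frac1{n'}\sum_{l=1}^{n'}d^2(g(X_l'),g'(X_l')).$$

With $T_1,\dots,T_M$ the individual tree estimators, compute

$$D=\frac1M\sum_td_*^2(\hat m_M,T_t),\qquad V=\frac1{M^2}\sum_{t,t'}d_*^2(T_t,T_{t'}).$$

The safeguarded forest $\tilde m$ equals $\hat m_M$ if $D\le2^{p+4}V$. Otherwise it equals a tree drawn uniformly from the forest. No test responses are used. Its risk is $\tilde R=\mathbb E\,d_*^2(\tilde m,m_\oplus)$.

To show that the check does not discard the ensemble benefit, we use a consequence of the higher-order assumptions of [6].

(C2′) Condition (C2) holds. The map $x\mapsto\rho_x\in L^2(\mu)$ has a bounded, $(s-1)$-Hölder derivative for some $s\in(1,2]$, and ν has a positive Lipschitz density $f$ on $[0,1]^p$.

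**Theorem 4.** *(i) In any separable metric space in which the minimizers exist and are chosen measurably, for every distribution and all $\lambda,M,n,n'$,*

$$\tilde R\le2^{p+7}R_1(\lambda).$$

*(ii) Under (C1) and (C2′), for $\lambda\ge1$,*

$$\tilde R\le R_M(\lambda)+c\Big\{r_n+\lambda^{-(2s\wedge3)}+\lambda^{-2}(M\wedge n')^{-1/2}\Big\}.$$

Put $s'=s\wedge\frac32$, and take $\lambda\asymp n^{1/(p+2s')}$ and $M\wedge n'\ge\lambda^2$. Under its higher-order assumptions, [6, Theorem 3] gives $R_M=O(n^{-2s'/(p+2s')})$ over the whole cube. In a Hadamard space, part (ii) gives the same rate for $\tilde m$. On the distribution of Theorem 3, part (i) with $\lambda\asymp n^{1/(p+2\gamma)}$ recovers the single-tree rate.

## VI. Discussion

Whether objective averaging helps depends on both geometry and smoothness. It can improve the rate when the conditional density is smoother than Lipschitz [6]. For every Hölder exponent below one, it can worsen the rate, and Theorems 2 and 3 give the exact worst exponent for $\beta<\gamma\le1$. Theorem 4 shows that a constant-factor form of the Euclidean guarantee can be recovered together with the faster rate.

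Several limitations remain. The distribution in Theorem 3 is specially constructed and its constants are small, so we make no claim that the loss is typical or visible at moderate sample sizes. The upper and lower bounds differ by a power of $\log n$. Theorem 1 concerns arbitrary pairs of laws and does not assert a Mondrian counterexample in every curved space. The factor $2^{p+7}$ has not been optimized, and for $s>3/2$ we have not shown that the safeguard keeps the faster interior rate of [6].

## Appendix A: Proof of Theorem 1

In a closed convex subset of a Hilbert space, $b(P)$ is the ordinary mean, and (6) is Jensen's inequality.

Conversely, assume (6). By (3), the map $P\mapsto d^2(b(P),z)$ is continuous along mixtures. Being midpoint convex, it is convex.

**A second-order inequality.** Fix a finitely supported $P$ and a point $z$. Put $o=b(P)$ and $\Delta=d(o,z)$. For $t\in(0,1)$, let $y$ lie on the geodesic from $o$ to $z$ at distance $t\Delta$ from $o$. Set $\omega=b((1-t)P+t\delta_y)$ and $e=d(o,\omega)$. Convexity gives

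$$d^2(\omega,z)\le(1-t)\Delta^2+t(1-t)^2\Delta^2=(1-2t^2+t^3)\Delta^2.$$

Apply (1) to the mixture at the point $o$, and use $d(\omega,y)\ge|t\Delta-e|$. This yields

$$(1-t)\{F_P(\omega)-F_P(o)\}\le2t^2\Delta e-e^2\le t^4\Delta^2.$$

Evaluating at ω with $\eta=t^2$, we obtain, as $\eta\downarrow0$,

$$\min\{F_P+\eta\,d^2(\cdot,z)\}\le\min F_P+(\eta-\eta^2)\,d^2(b(P),z)+O(\eta^{5/2}).\tag{8}$$

**Integration.** For $\tau\ge0$, define

$$P^\tau=\frac{P+\tau\delta_z}{1+\tau},\qquad\Phi(\tau)=\min\{F_P+\tau d^2(\cdot,z)\},\qquad g(\tau)=d^2(b(P^\tau),z).$$

The function Φ is concave with supergradient $g$, and $g$ is Lipschitz by (3). Hence $\Phi'=g$. Apply (8) to $P^\tau$ with $\eta/(1+\tau)$ in place of η, and multiply by $1+\tau$:

$$\Phi(\tau+\eta)\le\Phi(\tau)+\eta g(\tau)-\frac{\eta^2g(\tau)}{1+\tau}+O(\eta^{5/2}).$$

It follows that $g'\le-2g/(1+\tau)$ almost everywhere, so $g(\tau)\le\Delta^2/(1+\tau)^2$. Therefore

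$$F_P(b(P^\tau))\le\Phi(\tau)\le\Phi(0)+\Delta^2.$$

Since $b(P^\tau)\to z$ as $\tau\to\infty$, this and (1) give

$$F_P(z)=\min F_P+d^2(b(P),z).\tag{9}$$

**Embedding.** Using (9) twice,

$$\iint d^2\,\mathrm dP\,\mathrm dP'=\min F_P+\min F_{P'}+d^2(b(P),b(P')).$$

Consequently,

$$\iint d^2\,\mathrm d(P-P')\,\mathrm d(P-P')=-2d^2(b(P),b(P'))\le0.$$

Thus $d^2$ is conditionally negative definite, and by Schoenberg's theorem [16] Ω embeds isometrically in a Hilbert space. The image is complete and geodesic, hence closed and convex. □

## Appendix B: Proof of Theorem 2

For laws with μ-densities $\rho,\rho'$, Kantorovich duality and the Cauchy–Schwarz inequality give

$$W_1\le\int d(y,\omega_0)|\rho-\rho'|\,\mathrm d\mu\le K\|\rho-\rho'\|_{L^2(\mu)}.\tag{10}$$

**Variance.** Evaluate all quantities at $X$. Sum over the leaves, and use $\mathbb E[\mathbb 1\{N>0\}/N]\le2/(nu)$ for a binomial $(n,u)$ variable $N$ [17, Lemma 4.1]. This gives

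$$\mathbb P(N_t=0)\le r_n,\qquad\mathbb E\frac{\mathbb 1\{N_t>0\}}{N_t}\le2r_n.\tag{11}$$

Let $W=\sum_i\alpha_i$ be the fraction of nonempty leaves, so that $\mathbb E(1-W)\le r_n$. The event $W=0$ has probability at most $r_n$, and on it $d^2(\hat m_M,\bar m_M)\le K^2$ by (1).

On $W>0$, put $w_i=\alpha_i/W$ and $m^\dagger=b(\sum_iw_iP_{X_i})$. By convexity of the square,

$$\sum_iw_i^2\le\mathbb 1\{W<\tfrac12\}+\frac4M\sum_t\frac{\mathbb 1\{N_t>0\}}{N_t}.$$

Apply (4) conditionally on the covariates and partitions. With (11), it gives $\mathbb E[d^2(\hat m_M,m^\dagger);W>0]\le cr_n$.

Next, $\|\sum_i(w_i-\alpha_i)\rho_{X_i}\|_{L^2(\mu)}\le K(1-W)$. Let $\rho_L$ be the density of $P_L$. Given a leaf $L$ and its count, the vectors $\rho_{X_i}$ in it are independent, with mean $\rho_L$ and norm at most $K$. Convexity and (11) then give

$$\mathbb E\Big\|\sum_i\alpha_i\rho_{X_i}-\frac1M\sum_t\rho_{L_t}\Big\|_{L^2(\mu)}^2\le3K^2r_n.$$

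By (3) and (10), $\mathbb E[d^2(m^\dagger,\bar m_M);W>0]\le cr_n$. Altogether,

$$\mathbb E\,d^2(\hat m_M(X),\bar m_M(X))\le cr_n.\tag{12}$$

Minkowski's inequality proves the first part of (7).

**Bias.** Write $z=m_\oplus(x)$, $F_t=F_{P_{L_t(x)}}$ and $z_t=b(P_{L_t(x)})$. Apply (1) to the mixture of the leaf laws, and use $F_t(\bar m_M(x))\ge F_t(z_t)$:

$$d^2(\bar m_M(x),z)\le\frac1M\sum_t\{F_t(z)-F_t(z_t)\}.\tag{13}$$

Since $F_{P_x}(z)\le F_{P_x}(z_t)$, inequalities (2) and (10) bound the $t$-th summand by $2K^2\operatorname{diam}(L_t(x))^\beta d(z_t,z)$. By (5), $\mathbb E\operatorname{diam}(L_t(x))^2\le6p/\lambda^2$. The Cauchy–Schwarz inequality now proves the second part of (7).

The two rates follow by taking $\lambda\asymp n^{1/(p+2\gamma)}$ and $\lambda\asymp n^{1/(p+\beta+\gamma)}$, respectively. □

## Appendix C: Proof of Theorem 3

Fréchet means in a product are computed factor by factor. We first work in $\mathcal T$, whose origin is denoted by $o$. Put $\ell=2k-1$, the dimension of its maximal orthants.

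### A. Distances in $\mathcal T$

The distance formulas below are standard; see [14], [18]. We name a split by one of its sides and identify it with the corresponding unit vector. The splits $e_i=\{1,\dots,i+1\}$, $1\le i\le\ell$, span a maximal orthant $\mathcal O$. We write its points as $\omega=(\omega_1,\dots,\omega_\ell)$.

Fix $i\le\ell-1$ and group the taxa into five blocks:

$$\{1,\dots,i\},\quad\{i+1\},\quad\{i+2\},\quad\{i+3\},\quad\{i+4,\dots,\ell+3\}.$$

Consider the phylogenies that use only the splits $e_l$ with $l\notin\{i,i+1\}$ and the ten unions of two blocks. Deleting all other splits is a 1-Lipschitz retraction onto this set, so distances can be computed inside it. The set is the product of $[0,\infty)^{\ell-2}$ and the Euclidean cone over the Petersen graph. Its vertices are the pairs of blocks, and disjoint pairs are joined by an edge of length $\pi/2$.

Let $e_i'=\{i+1,i+2\}$ and $e_i''=\{1,\dots,i,i+3\}$. Then $e_i,e_{i+1},e_i',e_i''$ form an induced path in this graph. For $0\le\theta<\pi/2$, put

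$$y_{i,\theta}=\sin\theta\,e_i'+\cos\theta\,e_i''.$$

For ω in the interior of $\mathcal O$, define $\phi_i\in(0,\pi/2)$ by $\tan\phi_i=\omega_i/\omega_{i+1}$. In the graph, the route from the direction of ω to that of $y_{i,\theta}$ through the edge $e_{i+1}e_i'$ has length $\pi+\phi_i-\theta$. Every other route has length at least π. Hence

$$d^2(\omega,y_{i,\theta})=\|\omega\|_2^2+1+2(\omega_i^2+\omega_{i+1}^2)^{1/2}\cos\big((\theta-\phi_i)_+\big).\tag{14}$$

The last term is continuously differentiable. Its gradient in $(\omega_i,\omega_{i+1})$ is $2(\sin(\phi_i\vee\theta),\cos(\phi_i\vee\theta))$. Also,

$$d^2(\omega,e_i)=\|\omega\|_2^2+1-2\omega_i,\qquad d^2(\omega,o)=\|\omega\|_2^2.$$

Suppose $F_Q$ is differentiable at an interior point ω of $\mathcal O$. Convexity along the geodesic to $b(Q)$ gives $F_Q(\omega)-F_Q(b(Q))\le\|\nabla F_Q(\omega)\|_2\,d(\omega,b(Q))$. With (1), this yields

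$$d(\omega,b(Q))\le\|\nabla F_Q(\omega)\|_2.\tag{15}$$

It therefore suffices to find approximate stationary points in $\mathcal O$.

### B. A one-parameter family of laws

Let $a,\epsilon>0$ be sufficiently small. All constants in this subsection depend only on $k$. Put $q(t)=\sqrt{1-t^2}$. For $\sigma\in[0,2\epsilon]^{\ell-1}$, define $\Theta(\sigma),\Gamma(\sigma)\in\mathbb R^\ell$ by

$$\Theta_i=a\epsilon\prod_{l=i}^{\ell-1}\frac{\sigma_l}{q(\sigma_l)},\qquad\Gamma_1=\sigma_1,\qquad\Gamma_i=\sigma_i+q(\sigma_{i-1})\ \ (1<i<\ell),\qquad\Gamma_\ell=q(\sigma_{\ell-1}).$$

If all $\sigma_i>0$, then $\Theta(\sigma)$ is interior to $\mathcal O$ and has $\sin\phi_i=\sigma_i$.

For $u\in[0,1]$ and $v\in[-1,1]$, define $\sigma(u,v)$ by

$$\sigma_1=\epsilon u,\qquad\sigma_2=\epsilon+\epsilon^2v,\qquad\sigma_i=\epsilon+q(\epsilon)-q(\sigma_{i-1})\quad(3\le i<\ell).$$

The map in this recursion fixes ε and has derivative $\epsilon(1+O(\epsilon))$ on $[\epsilon-\epsilon^2,\epsilon+\epsilon^2]$. This has three consequences.

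* (P1) For $i\ge2$, $\sigma_i(u,v)=\epsilon+\epsilon^iv(1+O(\epsilon))$. Each $\sigma_i$ is $c\epsilon^i$-Lipschitz in $(u,v)$.
* (P2) For $3\le i<\ell$, $\Gamma_i(\sigma(u,v))$ is constant.
* (P3) Both $\Theta(\sigma(u,v))$ and $a\Gamma_\ell(\sigma(u,v))$ are $ca\epsilon^\ell$-Lipschitz in $(u,v)$.

For (P3), note that $\Theta_i$ depends only on the $\sigma_l$ with $l\ge i$, with partial derivatives $O(a\epsilon^{\ell-i})$, and that $q'=O(\epsilon)$ on $[0,2\epsilon]$.

Now set

$$\omega(u)=\Theta(\sigma(u,u^2/4)),\qquad G(u)=\Gamma(\sigma(u,u^2/4)).$$

Let $Q(u)$ be the law with the following masses:

* $\omega_i(u)+aG_i(u)$ at $e_i$, for $1\le i\le\ell$;
* $a$ at $y_{i,0}$, for each $i\le\ell-1$ with $i\ne k$;
* $a$ at $y_{k,\arcsin\epsilon}$;
* the remaining mass at $o$.

The mass away from $o$ is $O(a)$, and $u\mapsto Q(u)$ is $ca\epsilon$-Lipschitz in total variation.

Let $\langle\cdot\rangle$ denote integration against a probability measure for $u$ on $[0,1]$. Let $\sigma^+$ be σ with $\sigma_k$ replaced by $\sigma_k\vee\epsilon$. By (14), whenever all $\sigma_i>0$,

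$$\tfrac12\nabla F_{\langle Q\rangle}(\Theta(\sigma))=\Theta(\sigma)-\langle\omega\rangle+a\{\Gamma(\sigma^+)-\langle G\rangle\}.\tag{16}$$

**Lemma 1.** *Suppose $\langle u\rangle>0$.*

*(a) If $\langle u\rangle^2\ge\frac35\langle u^2\rangle$ and the measure is supported in an interval $I\subset[0,1]$, then $d(b(\langle Q\rangle),\omega(u))\le ca\epsilon^\ell|I|$ for every $u\in I$.*

*(b) If $\langle u^2\rangle-2\langle u\rangle^2\ge\eta>0$, then $d(b(\langle Q\rangle),\omega(u))\ge a\epsilon^k(\eta/4-c\epsilon)$ for every $u\in[0,1]$.*

*Proof.* Define

$$u^*=\langle u\rangle,\qquad H=\frac{q(\epsilon u^*)-\langle q(\epsilon u)\rangle}{\epsilon^2},\qquad v^*=\frac{\langle u^2\rangle}4-H,\qquad\sigma^*=\sigma(u^*,v^*).$$

Since $1\le-q''\le5/4$ on $[0,\epsilon]$,

$$\tfrac12\big(\langle u^2\rangle-\langle u\rangle^2\big)\le H\le\tfrac58\big(\langle u^2\rangle-\langle u\rangle^2\big).\tag{17}$$

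The definitions of $u^*$ and $v^*$, together with (P2), give

$$\Gamma_i(\sigma^*)=\langle G_i\rangle\quad\text{for all }i<\ell.\tag{18}$$

(a) By (17), $v^*\ge0$. Hence $\sigma_k^*\ge\epsilon$ by (P1), and $(\sigma^*)^+=\sigma^*$. For every $u\in I$, the point $(u^*,v^*)$ is within $c|I|$ of $(u,u^2/4)$. By (P3) and (18), both $\Theta(\sigma^*)-\omega(u)$ and the gradient (16) at $\sigma^*$ have norm at most $ca\epsilon^\ell|I|$. Now apply (15).

(b) By (17), $-5/32\le v^*\le-\eta/4$. Define

$$\tilde\sigma_i=\sigma_i^*\ \ (i<k),\qquad\tilde\sigma_k=\epsilon(1+v^*),\qquad\tilde\sigma_i=\epsilon\ \ (i>k).$$

Then $\tilde\sigma_k^+=\epsilon$. We claim that each coordinate of (16) at $\tilde\sigma$ is $O(a\epsilon^{k+1})$.

For $i<k$, the term in braces vanishes by (18). Both $\Theta_i(\tilde\sigma)$ and $\langle\omega_i\rangle$ are $O(a\epsilon^{2k-i})$.

For $i>k$, the values $\Theta_i(\tilde\sigma)$ and $\Gamma_i(\tilde\sigma^+)$ equal those at $\sigma(0,0)$. By (P2) and (P3), the coordinate is $O(a\epsilon^\ell)$, and $\ell\ge k+1$.

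For $i=k$, we have

$$\Theta_k(\tilde\sigma)-\omega_k(u)=a\epsilon^kv^*+O(a\epsilon^{k+1})\quad\text{for all }u.\tag{19}$$

By (18) and (P1), the term in braces equals $\epsilon-\sigma_k^*=-\epsilon^kv^*+O(\epsilon^{k+1})$. The leading terms cancel, which proves the claim.

By (15), $b(\langle Q\rangle)$ is within $ca\epsilon^{k+1}$ of $\Theta(\tilde\sigma)$. Equation (19) finishes the proof. □

Part (a) for a point mass shows that $b(Q(u))=\omega(u)$ for $u>0$. By continuity and (3), this also holds at $u=0$.

### C. The regression model and the single tree

Fix a sufficiently large $j_0$. For $j\ge j_0$, put

$$h_j=2^{-j},\qquad\epsilon_j=h_j^{(\gamma-\beta)/(2k-2)},\qquad a_j=j^{-4}h_j^\beta/\epsilon_j.$$

The condition $(2k-1)\beta\ge\gamma$ ensures $a_j\le j^{-4}$. Moreover,

$$a_j\epsilon_j=j^{-4}h_j^\beta,\qquad a_j\epsilon_j^k=j^{-4}h_j^{(\beta+\gamma)/2},\qquad a_j\epsilon_j^\ell=j^{-4}h_j^\gamma.\tag{20}$$

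Let $Q^j(u)$ be the family above with parameters $(a_j,\epsilon_j)$.

Let $I_j=[1/(j+1),1/j]$, and let $I_j'$ be its middle three fifths. Let $J_j$ be the longest interval in its middle fifth whose endpoints are odd multiples of $h_j$. Let $\chi_j$ be the continuous function that vanishes outside $I_j$, equals one on $I_j'$, and is linear on the two remaining fifths. Define

$$\psi_j(z)=\operatorname{dist}(z/h_j,2\mathbb Z)\ \text{ on }J_j,\qquad\psi_j(z)=1\ \text{ on }\mathbb R\setminus J_j.$$

For $z\in I_j$, set

$$Q_z=\chi_j(z)\,Q^j(\psi_j(z))+(1-\chi_j(z))\,\delta_o,$$

and set $Q_z=\delta_o$ for all other $z\in[0,1]$.

Given $X=x$, the $\mathcal T$-component of $Y$ has law $Q_{x_{(1)}}$. Independently, one pendant length is Bernoulli with mean $(1+x_{(1)})/3$. The other pendant lengths equal one.

**Lemma 2.** *Under the uniform law on any interval $L$ of positive length, $\langle\psi_j\rangle^2\ge\frac{16}{25}\langle\psi_j^2\rangle$.*

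*Proof.* Let $[t_0,t_1]$ be the range of $\psi_j$ on the closure of $L$. We may assume $t_0<t_1$. For $t\in(t_0,t_1)$, let $N(t)\ge1$ count the solutions of $\psi_j=t$ in $L$. Any three consecutive solutions span a full period, which contains two solutions for each other level $t'\in(t_0,t_1)$. Thus $N(t')\ge\max\{1,2\lfloor(N(t)-1)/2\rfloor\}\ge N(t)/2$. The law of $\psi_j/t_1$ therefore has a density on $(t_0/t_1,1)$ that varies by a factor of at most two, and possibly an atom at one.

The function $\varphi(y)=(y-\frac23)^2-\frac4{25}$ is positive on $[0,\frac4{15})$ and negative on $(\frac4{15},1]$. Direct integration gives

$$\int_0^{4/15}\varphi<0.035,\qquad\int_{4/15}^1\varphi<-0.083.$$

Hence $\langle\varphi(y)\rangle\le0$ for $y=\psi_j/t_1$. This reads

$$\tfrac43\langle y\rangle\ge\langle y^2\rangle+\big(\tfrac8{15}\big)^2\ge\tfrac{16}{15}\langle y^2\rangle^{1/2},$$

which is the assertion. □

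**Regularity of the law.** Let $Q_z^0$ be defined as $Q_z$ but with every $\psi_j$ replaced by one. It is Lipschitz in total variation, because $a_j|\chi_j'|\le c$. The difference $Q_z-Q_z^0$ vanishes off the intervals $J_j$ and at their endpoints. On $J_j$, by (20), its norm is at most $cj^{-4}h_j^\beta$ and its Lipschitz constant is at most $ch_j^{\beta-1}$. Hence $z\mapsto Q_z$ is β-Hölder in total variation.

Let μ give weight proportional to $j^{-2}$ to $y_{k,\arcsin\epsilon_j}$, and weight proportional to one to each of the finitely many other atoms. Divide each weight equally between the two values of the random pendant length. The functions $j^2a_j\chi_j$ are uniformly bounded and uniformly Lipschitz. The μ-density of $P_x$ is therefore bounded and uniformly β-Hölder. Since $Y$ is bounded, (C2), (B3) and (B4) hold.

Condition (B1) is (1). Condition (B2) holds with $\alpha=1$, because Ω is a finite union of isometrically embedded Euclidean orthants. Condition (B5) holds because the estimator and the support of μ stay in a fixed ball.

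**Bias of one leaf.** For an interval $L\subset[0,1]$, let $Q_L$ be the uniform average of $Q_z$ over $L$. We claim that

$$d(b(Q_L),b(Q_z))\le c|L|^\gamma\quad\text{for all }z\in L.\tag{21}$$

If $L\subset I_j'$ for some $j$, then Lemma 2, Lemma 1(a) and (20) give the bound $ch_j^\gamma\min(1,|L|/h_j)\le c|L|^\gamma$.

Otherwise, $|L|\ge|I_j|/5\ge c'j^{-2}$ whenever $L$ meets $J_j$. Thus $Q_z-Q_z^0$ has norm at most $c|L|$ throughout $L$. So $Q_z$ varies by at most $c|L|$ in total variation on $L$, and (3) gives (21).

Taking $L=[z,z']$ shows that $m_\oplus$ is γ-Hölder, which completes (i). The $\mathcal T$-marginal of a leaf law is $Q_L$, where $L$ is the first side of the leaf. The bias in the pendant length is at most $|L|/3$. By (5) and (21), $B_1\le c\lambda^{-2\gamma}$, and Theorem 2 proves (ii).

### D. Bias of the forest

We show that, uniformly in $M\ge2$ and $\lambda>0$,

$$B_M(\lambda)\ge c'(1+\lambda)^{-(\beta+\gamma)}\{\log(2+\lambda)\}^{-10}.\tag{22}$$

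**Shape of the forest kernel.** Let $\mathcal K_M$ be the average of the uniform laws on $M$ independent intervals $[-E_t^-,E_t^+]$, with standard exponential $E_t^\pm$. Put

$$S_M=\Big(\int y^2\,\mathrm d\mathcal K_M\Big)^{1/2}-\sqrt2\int|y|\,\mathrm d\mathcal K_M.$$

The length $E^-+E^+$ has a Gamma(2) law, and the origin divides the interval at an independent uniform fraction. Hence

$$\mathbb E\int|y|\,\mathrm d\mathcal K_1=\tfrac23,\qquad\mathbb E\int y^2\,\mathrm d\mathcal K_1=1.$$

By the law of large numbers, $S_M\to1-2\sqrt2/3>0$.

For a fixed $M\ge2$, let one interval approach $[-1,1]$ while the others shrink to zero. Then $S_M$ approaches $(3M)^{-1/2}-(2M^2)^{-1/2}>0$, so $\mathbb P(S_M>0)>0$. Together, these facts give an absolute constant $\eta_0>0$ with

$$\mathbb P(S_M\ge\eta_0)\ge\eta_0\quad\text{for all }M\ge2.\tag{23}$$

**Choice of scale.** Fix $\delta\in(0,1)$ and $\Lambda_0>2$, to be specified below. For large λ, choose $j$ such that $\Lambda=\lambda h_j\in[\Lambda_0,2\Lambda_0)$. Let $z=x_{(1)}$ lie within $\delta/\lambda$ of a zero of $\psi_j$. Such $z$ form a subset of $J_j$ of measure at least $c'j^{-2}$.

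Before truncation to $[0,1]$, the first sides of the leaves are distributed as $z+[-E_t^-,E_t^+]/\lambda$. Set $u(y)=\psi_j(z+y/\lambda)$. Then

$$\big|\Lambda u(y)-|y|\big|\le\delta+|y|\,\mathbb 1\{|y|>\Lambda_0-1\}.$$

Let $e$ be the $L^2(\mathcal K_M)$ norm of the right-hand side. The value of $\mathbb Ee^2$ does not depend on $M$, and it tends to zero as $\delta\to0$ and $\Lambda_0\to\infty$. Fix these two constants so that $\mathbb P(e>\eta_0/6)\le\eta_0/2$.

Let $\langle\cdot\rangle$ now denote integration against $\mathcal K_M$. By (23), with probability at least $\eta_0/2$,

$$\Lambda\big(\langle u^2\rangle^{1/2}-\sqrt2\langle u\rangle\big)\ge S_M-3e\ge\eta_0/2.$$

On this event, $\langle u^2\rangle-2\langle u\rangle^2\ge\eta:=\eta_0^2/(4\Lambda_0)^2$. For large $j$, Lemma 1(b) gives

$$d\big(b(\langle Q^j(u)\rangle),b(Q_z)\big)\ge\eta\,a_j\epsilon_j^k/8.$$

The $\mathcal T$-marginal of the actual mixture of leaf laws differs from $\langle Q^j(u)\rangle$ only through the intervals that leave $I_j'$. Their expected fraction is at most $2\exp(-\lambda|I_j|/5)\le2\exp(-c'2^j/j^2)$. By Markov's inequality and (3), for large $j$ they move the mean by at most $\eta a_j\epsilon_j^k/16$, except with probability $\eta_0/4$.

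Consequently $B_M\ge c'j^{-2}(a_j\epsilon_j^k)^2$. By (20), this is (22) for all λ above some $\lambda_0$ that does not depend on $M$.

**Small lifetimes.** Let $\bar X_t$ be the mean of the first covariate over $L_t(X)$. The pendant length gives $B_M\ge\frac19\mathbb E(X_{(1)}-M^{-1}\sum_t\bar X_t)^2$. By the Cauchy–Schwarz inequality,

$$3B_M^{1/2}\ge\mathbb E\{X_{(1)}(X_{(1)}-\bar X_1)\}=\mathbb E(X_{(1)}-\bar X_1)^2\ge e^{-p\lambda}/12.$$

This proves (22) for $\lambda\le\lambda_0$.

### E. Variance of the forest and conclusion

It remains to rule out escaping the bias by increasing λ. We show that

$$R_M(\lambda)\ge c'(\log n)^{-p}\min(1,r_n).\tag{24}$$

Fix $x$ and the training covariates. Put $\varrho_i=\|X_i-x\|_1$ and $\varrho=\min_i\varrho_i$. By (5), the leaf of $x$ contains $X_i$ with probability $e^{-\lambda\varrho_i}$, so it is nonempty with probability at least $e^{-\lambda\varrho}$.

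Condition also on which of the $M$ leaves are nonempty, and suppose that at least one is. The normalized weights then satisfy $\mathbb Ew_i\le e^{-\lambda(\varrho_i-\varrho)}$. Let $N_*$ count the indices with $\varrho_i\le\varrho+\log(2n)/\lambda$. These indices carry expected weight at least $1/2$, so $\mathbb E\sum_iw_i^2\ge1/(4N_*)$. The Bernoulli pendant length has conditional variance at least $2/9$. The conditional risk is thus at least $1/(18N_*)$.

If all leaves are empty, the loss is $d^2(\omega_0,m_\oplus(x))$. By the pendant length alone, this is at least $1/144$ on a set of $x$ of measure at least $1/2$. For such $x$, the conditional risk is at least $1/(144N_*)$ in either case.

With probability at least $1-1/\mathrm e$, we have $\varrho\le pn^{-1/p}$. Apply Markov's inequality to the number of observations within distance $pn^{-1/p}+\log(2n)/\lambda$ of $x$. It follows that, with probability at least $1/3$,

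$$N_*\le c(\log n)^p\max(1,n/\lambda^p).$$

Since also $N_*\le n$, we obtain (24).

If $r_n>1$, then (24) proves (iii). If $r_n\le1$, then (7) and (24) give

$$B_M+r_n\le2R_M+cr_n\le c(\log n)^pR_M.$$

In this case $1+\lambda\le n$, so (22) yields

$$R_M\ge c'(\log n)^{-p-10}\Big\{(1+\lambda)^{-(\beta+\gamma)}+\frac{(1+\lambda)^p}{n}\Big\}\ge c'(\log n)^{-p-10}\,n^{-\frac{\beta+\gamma}{p+\beta+\gamma}}.$$

This proves (iii). □

## Appendix D: Proof of Theorem 4

Put $\kappa=2^{p+4}$, $A=M^{-1}\sum_td_*^2(T_t,m_\oplus)$ and $e=d_*^2(\hat m_M,m_\oplus)$. Then $\mathbb EA=R_1$, $\mathbb Ee=R_M$ and $V\le4A$. Averaging over the randomly drawn tree gives

$$\tilde R=\mathbb E\big[e\,\mathbb 1\{D\le\kappa V\}+A\,\mathbb 1\{D>\kappa V\}\big].$$

**Part (i).** If $D\le\kappa V$, Minkowski's inequality gives $\sqrt e\le\sqrt A+\sqrt D\le(1+2\sqrt\kappa)\sqrt A$. Since $(1+2\sqrt\kappa)^2\le2^{p+7}$, the claim follows.

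**Part (ii).** Let $Z=(A-\kappa V/4)_+$. If $D>\kappa V$, then $\kappa V<2A+2e$. Thus $A\le Z+(A+e)/2$, that is, $A\le e+2Z$. Therefore

$$\tilde R\le R_M+2\mathbb EZ.\tag{25}$$

*Reduction to leaf centers.* By (3), (10) and (C2′), $m_\oplus$ is Lipschitz. Let $x_L$ be the center of a box $L$. Since $f$ is Lipschitz and bounded below,

$$\|\mathbb E(X-x_L\mid X\in L)\|_2\le c\operatorname{diam}(L)^2.$$

Taylor's formula then gives $\|\rho_L-\rho_{x_L}\|_{L^2(\mu)}\le c\operatorname{diam}(L)^s$.

Put $T_t^\circ(x)=m_\oplus(x_{L_t(x)})$ and $\Xi=M^{-1}\sum_td_*^2(T_t,T_t^\circ)$. By (3), (5), (10) and (12) with $M=1$,

$$\mathbb E\,\Xi\le c(r_n+\lambda^{-2s}).\tag{26}$$

Define $A^\circ$ and $V^\circ$ as $A$ and $V$, with $T_t^\circ$ in place of $T_t$. The triangle inequality gives $A\le2A^\circ+2\Xi$ and $V^\circ\le2V+8\Xi$. Hence

$$Z\le2(A^\circ-2^pV^\circ)_++(\kappa+2)\Xi.\tag{27}$$

*Fluctuations.* Each of $A^\circ$ and $V^\circ$ is an average of terms with second moments $O(\lambda^{-4})$. Two terms are independent unless they share a partition or a test point. Both variances are therefore at most $c\lambda^{-4}/(M\wedge n')$.

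Write $A_*=\mathbb EA^\circ$ and $V_*=\mathbb E\,d^2(T_1^\circ(X),T_2^\circ(X))$, computed from two independent partitions. Then $V_*=O(\lambda^{-2})$ and $\mathbb EV^\circ=(1-1/M)V_*$. It follows that

$$\mathbb E(A^\circ-2^pV^\circ)_+\le(A_*-2^pV_*)_++c\lambda^{-2}(M\wedge n')^{-1/2}.\tag{28}$$

*The error of a tree is controlled by the disagreement of two.* Extend $m_\oplus$ to $\mathbb R^p$ by projection onto the cube, and extend $f$ by zero. In the representation (5) for partition $t$, let $\xi_t$ have coordinates $(E_l^+-E_l^-)/(2\lambda)$, and let $\zeta_t=\sum_l(E_l^++E_l^-)/\lambda$.

The center of the leaf is $x+\xi_t$ unless $x$ is within $\zeta_t$ of the boundary. Those $x$ have ν-measure at most $c\zeta_t$. In all cases, both the center and $x+\xi_t$ are within $\zeta_t$ of $x$. Replacing the centers by $x+\xi_t$ therefore changes $A_*$ and $V_*$ by at most $c\,\mathbb E(\zeta_1+\zeta_2)^3=O(\lambda^{-3})$.

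Define

$$g(v)=\int d^2(m_\oplus(x+v),m_\oplus(x))f(x)\,\mathrm dx.$$

We have $\|f(\cdot-v)-f\|_{L^1}\le c\|v\|_2$. Translating the integral for $V_*$ by $\xi_2$ gives

$$A_*=\mathbb Eg(\xi_1)+O(\lambda^{-3}),\qquad V_*=\mathbb Eg(\xi_1-\xi_2)+O(\lambda^{-3}).$$

The coordinates of $\xi_1$ are independent with density $\lambda e^{-2\lambda|v|}$. Those of $\xi_1-\xi_2$ are independent with density $\frac\lambda2(1+2\lambda|v|)e^{-2\lambda|v|}$, which is at least half as large. Since $g\ge0$,

$$A_*\le2^pV_*+c\lambda^{-3}.$$

Combining this with (25)–(28) proves (ii). □
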